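# Optimal random sampling schedules for $h_\infty$ state-feedback control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time linear plant is controlled at every step from intermittent, exact samples of its state. Among periodic schedules, even spacing is known to be best for the $h_\infty$ norm. We ask what changes when the sampling times are drawn at random, independently of the state. The gain is then measured in mean square, against disturbances that see past draws but not future ones. We show that independent intervals are optimal, and that the least rate for a given gain is a limit of semidefinite programs. At an integer average interval $h$, randomization can divide the gain of even sampling by nearly $\sqrt h$, and never by more. Our main result concerns intervals drawn from a uniform law. They achieve the gain of any deterministic event-triggered scheme at no more than a constant times its worst-case rate over bounded-power disturbances. The constant is large, but it is independent of the plant, its dimension and the gain. Periodic sampling has no such property.

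## I. Introduction

A sensor on a shared network is often given an average transmission rate and left to choose its transmission times. For state feedback, Antunes and Hespanha [1] showed that the optimal $h_\infty$ norm under a periodic schedule depends only on the longest interval. Even spacing is therefore optimal, and the best norm is a staircase function of the average interval. In their proof, the disturbance waits for the longest interval, so it must know when that interval comes. Here we ask how much is gained by keeping this uncertain.

We use the plant of [1]: controllable and observable, with a positive definite control weight and a disturbance that enters every state. We let the schedule be any random process that does not depend on the state. The gain is measured in mean square, and the disturbance may react to everything that has already happened. We consider levels above the optimal gain with full sampling.

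We first show that a law for the sampling intervals is compatible with a given gain exactly when it satisfies linear matrix inequalities. The consequences are as follows.

1. Independent, identically distributed (i.i.d.) intervals are optimal, with the same controller as in the periodic case. They improve on the staircase throughout each of its steps that begins with a jump.
2. At an integer average interval $h$, the gain of even sampling can be divided by at most $\sqrt h$. This bound is sharp over all plants.
3. For a stable plant whose gain can be reduced by feedback, the best random interval grows at least as the square of the best period as sampling becomes slow. For a plant that is not stable, their ratio tends to one.

We then compare random schedules with deterministic event-triggered schemes. These may watch the state, have unlimited memory and convey information by silence. Their rate is taken at the worst disturbance of bounded power. The main result, Theorem 4, shows that they save at most an absolute constant factor over blind sampling with uniformly distributed intervals. The optimal event-triggered rate is thus determined, up to this factor, by a single matrix inequality.

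We now review related work. Mirkin [2] proved that even spacing is optimal among deterministic patterns in continuous time. For the $h_2$ cost, the best interval law is as close to periodic as possible [3]. Mean-square $h_\infty$ control under a prescribed random loss process is treated in [4], [5]; in our problem the law is the design variable. The event-triggered controllers of [6], [7] never transmit faster than optimal periodic control, but some disturbances make them periodic. It is shown in [8] that event triggering cannot strictly improve both gain and rate, under a regularity assumption and for policies that forget everything before the last sample. We make neither assumption.

The completion of squares, the predictor and the use of disturbances of opposite signs come from [1], [6], [8], [9]. The proof of Theorem 4 adapts the change-of-window argument of time-frequency analysis [10, Ch. 11] to indefinite forms. We know of no earlier characterization of optimal random $h_\infty$ schedules, or of a plant-independent comparison between them and event triggering.

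Section II states the problem. Sections III and IV treat random and event-triggered schedules. Section V solves a scalar example, and Section VI concludes. The remaining proofs are in the appendix.

## II. Problem formulation

Consider

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad |z_t|^2=x_t^\top Qx_t+u_t^\top Ru_t .$$

Throughout, $Q\succeq0$, $R\succ0$, $(A,B)$ is controllable and $(A,Q^{1/2})$ is observable. The state is sampled when $\sigma_t=1$ and not when $\sigma_t=0$. We set $\sigma_0=1$ and $N_T=\sum_{t<T}\sigma_t$. A *controller* makes $u_t$ an arbitrary deterministic function of $\sigma_0,\dots,\sigma_t$ and of the states sampled up to time $t$.

A *random schedule* is a law for $(\sigma_t)$, fixed in advance. A disturbance policy makes $w_t$ a function of $\sigma_0,\dots,\sigma_t$. Since the controller is known, this includes all causal feedback from $x$ and $u$. A schedule and a controller *attain* $\gamma$ if

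$$\mathbb E\sum_{t<T}|z_t|^2\le\gamma^2\,\mathbb E\sum_{t<T}|w_t|^2 \tag{1}$$

for all $T$ and all disturbance policies. For a deterministic schedule, this is the attenuation bound of [1]. The rate is $\limsup_T\mathbb EN_T/T$, and the *average interval* is its reciprocal.

An *event-triggered scheme* is a controller together with a rule making $\sigma_t$ a deterministic function of $x_0,\dots,x_t$. It attains $\gamma$ if (1) holds without expectations for every sequence $w$. Its rate is the supremum of $\limsup_TN_T/T$ over all $w$ of *bounded power*, meaning $\sum_{t<T}|w_t|^2=O(T)$.

Let $\gamma_h$ be the infimum of the levels attained by even sampling with period $h$. **We always assume $\gamma>\gamma_1$.** We study the supremum of the average interval at which $\gamma$ can be attained, in four classes:

- $H_{\rm per}(\gamma)$, for periodic schedules;
- $H_{\rm uni}(\gamma)$, for i.i.d. intervals uniform on some set $\{1,\dots,M\}$;
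- $H_{\rm ran}(\gamma)$, for all random schedules;
- $H_{\rm et}(\gamma)$, for event-triggered schemes.

## III. Main results for random schedules

As in [1], define

$$F_a(X)=X+X(\gamma^2I-X)^{-1}X,$$
$$F_c(X)=Q+A^\top XA-A^\top XB(R+B^\top XB)^{-1}B^\top XA .$$

We use the following standard facts [9, Ch. 3]. The iterates $P_{k+1}=F_c(F_a(P_k))$, with $P_0=0$, increase to the stabilizing solution $P\prec\gamma^2I$ of $P=F_c(F_a(P))$. This solution is nonincreasing in $\gamma$. With

$$\Delta=(R+B^\top F_a(P)B)^{1/2},\qquad K=-\Delta^{-2}B^\top F_a(P)A,\qquad L=(\gamma^2I-P)^{-1}P,$$

the matrix $A_c=(I+L)(A+BK)$ is Schur stable. The derivative of $F_c\circ F_a$ at $P$ is $X\mapsto A_c^\top XA_c$, so $P$ is smooth in $\gamma$ by the implicit function theorem.

Put $A_o=(I+L)A$ and $D=(\gamma^2I-P)^{-1/2}$, and introduce the signals

$$v_t=D^{-1}\big(w_t-L(Ax_t+Bu_t)\big),\qquad \tilde u_t=\Delta(Kx_t-u_t).$$

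The disturbance may choose $v_t$ in place of $w_t$. The dynamics become

$$x_{t+1}=A_ox_t+(I+L)Bu_t+Dv_t=A_cx_t-(I+L)B\Delta^{-1}\tilde u_t+Dv_t. \tag{2}$$

**Lemma 1.** *Along every trajectory,*

$$b_T:=\sum_{t<T}\big(\gamma^2|w_t|^2-|z_t|^2\big)-x_T^\top Px_T=\sum_{t<T}\big(|v_t|^2-|\tilde u_t|^2\big).$$

*A random schedule and a controller attain $\gamma$ if and only if $\mathbb Eb_T\ge0$ for all $T$ and all disturbance policies. The same holds, without expectations, for event-triggered schemes.*

The proof is in the appendix.

For a sequence $v$ on $\mathbb Z$ that vanishes in the far past, define

$$e_{k+1}=A_oe_k+Dv_k,\qquad y_k=\Delta Ke_k,\qquad q_n(v)=\sum_{k<n}\big(|v_k|^2-|y_k|^2\big),$$

where $e$ also vanishes in the far past. Note that $q_n(v)$ is nonincreasing in $n$ once $v$ has ended. For complex $v$ we have $q_n(v)=q_n(\operatorname{Re}v)+q_n(\operatorname{Im}v)$. Semidefiniteness of these forms always refers to sequences supported on $k\ge0$.

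The forms $q_n$ arise in two ways. First, consider the *predictor controller*

$$u_t=K\hat x_t,\qquad \hat x_t=\begin{cases}x_t,&\sigma_t=1,\\ A_c\hat x_{t-1},&\sigma_t=0.\end{cases}$$

After a sample at time $s$, it gives $\tilde u_{s+k}=y_k$ until the next sample, where $y$ is generated by $(v_{s+k})_{k\ge0}$.

Second, take any controller and two trajectories that agree up to time $s$ and are then driven by $+v$ and $-v$. If their controls agree through time $s+k$, then their states at that time differ by $2e_k$. Hence

$$\tfrac12\big(|\tilde u^+_{s+k}|^2+|\tilde u^-_{s+k}|^2\big)\ge|y_k|^2. \tag{3}$$

Taking $u=0$ in Lemma 1 also shows that

$$q_n(v)=\hat q_n(w):=\sum_{k<n}\big(\gamma^2|w_k|^2-x_k^\top Qx_k\big)-x_n^\top Px_n,\qquad x_{k+1}=Ax_k+w_k. \tag{4}$$

Here $w\leftrightarrow v$ is a linear bijection, causal in both directions. Since $P$ is nonincreasing in $\gamma$,

$$\hat q_n^{\,\gamma'}(w)\ge\hat q_n^{\,\gamma}(w)+(\gamma'^2-\gamma^2)\sum_{k<n}|w_k|^2\qquad(\gamma'>\gamma). \tag{5}$$

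Let $\tau$ take values in $\{1,2,\dots,\infty\}$, and put $S_k=\Pr(\tau>k)$. Call $\tau$ *admissible* if, for all $N$ and all $v$ supported on $k\ge0$,

$$\mathbb E\,q_{\min(\tau,N)}(v)=\sum_{k<N}S_k\big(|v_k|^2-|y_k|^2\big)\ge0. \tag{6}$$

We need three elementary properties.

- Truncating an admissible $\tau$ preserves admissibility.
- A bounded $\tau$ is admissible as soon as $\mathbb Eq_\tau\succeq0$. To see this, set $v_k=0$ for $k\ge N$ in (6).
- If $\tau$ is admissible, so is $\tau-j$ conditioned on $\tau>j$. To see this, delay $v$ by $j$ steps.

**Theorem 1.** *A schedule with i.i.d. intervals distributed as $\tau$ attains $\gamma$ with some controller if and only if $\tau$ is admissible. In that case, the predictor controller attains $\gamma$. Moreover,*

$$H_{\rm ran}=\sup_{\tau\ {\rm admissible}}\mathbb E\tau=\lim_{N\to\infty}\max\Big\{\sum_{n=1}^Nnp_n:\ p_n\ge0,\ \sum_{n=1}^Np_n=1,\ \sum_{n=1}^Np_nq_n\succeq0\Big\}.$$

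*Proof.* Let $\mathcal E$ be an event of positive probability that specifies $\sigma_0,\dots,\sigma_s$, with $\sigma_s=1$. Let $\tau(s)$ be the time from $s$ to the next sample.

Suppose that an arbitrary random schedule and a controller attain $\gamma$. Fix $\bar v$ and $N$. Consider the two policies that set $v_{s+k}=\pm\bar v_k$ on $\mathcal E\cap\{\tau(s)>k\}$ for $0\le k<N$, and $v_t=0$ otherwise. On these events the controller receives the same information under both policies. Apply (3) there, and discard the other terms $-|\tilde u_t|^2$. Lemma 1 gives

$$0\le\tfrac12\mathbb E\big(b^+_{s+N}+b^-_{s+N}\big)\le\Pr(\mathcal E)\,\mathbb E\big[q_{\min(\tau(s),N)}(\bar v)\mid\mathcal E\big].$$

Thus $\tau(s)$ is admissible conditionally on $\mathcal E$. Let $H$ be the supremum in the statement. Taking expectations in $T\le\sum_{s<T:\,\sigma_s=1}\tau(s)$ gives $T\le H\,\mathbb EN_T$. Hence $H_{\rm ran}\le H$.

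Conversely, use i.i.d. admissible intervals and the predictor controller. On $\mathcal E\cap\{\tau(s)>k\}$ the whole history is determined, so $v_{s+k}$ equals a deterministic vector $\bar v_k$. The interval starting at $s$ on $\mathcal E$ therefore contributes $\Pr(\mathcal E)\,\mathbb Eq_{\min(\tau,T-s)}(\bar v)\ge0$ to $\mathbb Eb_T$. Summing over $s<T$ and $\mathcal E$ shows that $\gamma$ is attained.

The average interval is $\mathbb E\tau$ by the elementary renewal theorem. The last equality in the statement follows by truncation. ∎

For deterministic schedules, this proof gives $H_{\rm per}=\sup\{n:q_n\succeq0\}$, in agreement with [1]. In particular, $q_h\succeq0$ if $\gamma>\gamma_h$, and $q_h\not\succeq0$ if $\gamma<\gamma_h$.

**Corollary 1.** *Suppose that $\gamma_h<\gamma_{h+1}$ and $0<p<1$. Independent intervals equal to $h$ with probability $1-p$, and to $h+1$ with probability $p$, attain a level strictly below $\gamma_{h+1}$.*

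*Proof.* At $\gamma=\gamma_{h+1}$ we have $q_{h+1}\succeq0$ by continuity. Since $v_h$ enters only through $|v_h|^2$, it follows that $q_{h+1}(v)\ge|v_h|^2$. By (5), $q_h$ is positive definite in $v_0,\dots,v_{h-1}$. So $(1-p)q_h+pq_{h+1}$ is positive definite in $v_0,\dots,v_h$, and remains so at a slightly smaller level. ∎

These are the interval lengths that [1] found optimal for $h_2$. In any periodic order, they cannot do better than $\gamma_{h+1}$.

**Theorem 2.** *If $m\ge2$ and $\gamma<\gamma_m$, then*

$$H_{\rm ran}(\gamma)\le\frac{m-1}{1-\gamma^2/\gamma_m^2}. \tag{7}$$

*In particular, a random schedule with integer average interval $h\ge2$ can attain $\gamma$ only if $\gamma\ge\gamma_h/\sqrt h$. Both bounds are sharp over the class of all plants.*

*Proof.* Let $\gamma<\gamma'<\gamma_m$. By (5), some $w$ of unit energy on $[0,m)$ has $\hat q_m(w)\le\gamma^2-\gamma'^2$. Also $\hat q_n(w)\le\gamma^2$ for all $n$. So (6) gives $0\le\gamma^2-\gamma'^2S_{m-1}$.

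Let $\gamma'\uparrow\gamma_m$ and apply the result to the conditioned laws. We obtain

$$S_{j+m-1}\le(\gamma^2/\gamma_m^2)\,S_j\qquad(j\ge0). \tag{8}$$

Summing proves (7). The second claim is the case $m=h$.

For sharpness, let $J$ be the $m\times m$ nilpotent shift. Take $A=aJ$, $B=Q=I$ and $R=a^{-2}I$, with $a\to\infty$. Under period $m$, the controls $u_0,\dots,u_{m-1}$ cannot depend on the sign of an impulse $w_0$. Hence $\gamma_m\ge\|A^{m-1}\|=a^{m-1}$.

Now sample independently with probability $p$ at each positive multiple of $m-1$, and use $u_t=-\sigma_tAx_t$. Then

$$x_t=\sum_{j=0}^{m-1}A^jw_{t-1-j}\prod_{i=1}^{j}(1-\sigma_{t-i}).$$

The product for $j=m-1$ involves exactly one coin, which is independent of $w_{t-m}$. That term has mean-square gain at most $a^{m-1}\sqrt{1-p}$. The other terms have gain $O(a^{m-2})$. So does $R^{1/2}u$, because $JA^{m-1}=0$.

Thus the level $(\sqrt{1-p}+o(1))\gamma_m$ is attained with average interval $(m-1)/p$, matching (7). For the second bound, take $m=h$ and $p=(h-1)/h$. ∎

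**Remark 1.** The supremum in Theorem 1 is attained. If $\gamma<\gamma_m$ for some $m$, then (8) gives uniform tail bounds, and (6) is closed under pointwise limits of $(S_k)$. Otherwise $\tau=\infty$ is admissible.

For a fixed plant and slow sampling, the value of randomization is decided by open-loop stability.

**Theorem 3.**

*(i) Suppose that $A$ is Schur stable and that its open-loop gain $\gamma_\infty=\max_\omega\|Q^{1/2}(e^{i\omega}I-A)^{-1}\|$ exceeds $\gamma_1$. As $\delta=\gamma_\infty-\gamma\downarrow0$,*

$$H_{\rm per}=O(\delta^{-1/2}),\qquad H_{\rm ran}=\Theta(\delta^{-1}),$$

*with constants depending on the plant. The order $\delta^{-1}$ is reached by tossing an independent coin at every step.*

*(ii) If $A$ is not Schur stable, then $H_{\rm ran}/H_{\rm per}\to1$ as $\gamma\to\infty$.*

The proof is in the appendix. In case (i), even sampling lowers the open-loop gain by $O(h^{-2})$. Sampling with probability $1/h$ lowers it by order $h^{-1}$, so it is strictly better for every large integer $h$.

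## IV. Main results for event-triggered schedules

An event-triggered scheduler sees the disturbance as it unfolds, and can transmit when the slack $b_t$ is largest. To bound its advantage, we need a single disturbance whose final deficit is comparable with the largest slack it ever concedes.

**Lemma 2.** *Let $v$ be real and supported on $[0,n)$. Suppose that $q_k(v)\le1$ for all $k$ and that $q_n(v)\le-\epsilon<0$. Then $H_{\rm et}\le2n(1+1/\epsilon)$.*

The proof is in the appendix. We show next that such a disturbance exists whenever the uniform law fails.

**Theorem 4.** *For every plant of Section II and every $\gamma>\gamma_1$,*

$$H_{\rm uni}\le H_{\rm ran}\le H_{\rm et}\le4360\,H_{\rm uni}.$$

*Proof.* The first inequality holds by definition. The second is Lemma 3 in the appendix. We prove the third.

Let $M$ be the least integer for which the uniform law on $\{1,\dots,M\}$ is not admissible. If there is none, then $H_{\rm uni}=\infty$ and we are done. Since $q_1\succeq0$, we have $M\ge2$ and $H_{\rm uni}\ge M/2$.

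Choose $\bar v$ supported on $[0,M)$ with $\sum_{n=1}^Mq_n(\bar v)<0$. Minimality of $M$ gives $q_M(\bar v)<0$, and later terms are no larger. Hence

$$\sum_{n=1}^Nq_n(\bar v)<0\qquad(N\ge M). \tag{9}$$

For finitely supported $v$, write $\|v\|_*^2=\max_nq_n(v)$. This is positive for $v\ne0$, because $y$ depends strictly causally on $v$. It is invariant under the delay $Z$, because $q_n(Zv)=q_{n-1}(v)$.

Let $\mathcal V$ be the space of complex sequences supported on $[-M,4M)$. On $\mathcal V$, the maximum is attained at some $n\le4M$. We claim that the following statement is false for $\epsilon=1/217$:

$$q_n(v)\ge-\epsilon\|v\|_*^2\quad\text{for all real }v\in\mathcal V\text{ and all }n\le4M. \tag{10}$$

Granting the claim, take a violating pair $(v,n)$. Truncate $v$ at $n$, delay it by $M$ and normalize it. Lemma 2 then gives

$$H_{\rm et}\le2\cdot5M\cdot218\le4360\,H_{\rm uni}.$$

So assume (10), for a contradiction. Below, all times satisfy $n\le4M$.

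*Step 1: a Cauchy–Schwarz inequality.* Let $v=v'+iv''\in\mathcal V$, with $v'$ and $v''$ real. By (10),

$$q_n(v')=q_n(v)-q_n(v'')\le\|v\|_*^2+\epsilon\|v''\|_*^2,$$

and the same holds with $v'$ and $v''$ exchanged. So $\|v'\|_*^2$ and $\|v''\|_*^2$ are at most $\|v\|_*^2/(1-\epsilon)$. Therefore

$$q_n(v)\ge-\eta\|v\|_*^2\quad(v\in\mathcal V),\qquad \eta=\frac{2\epsilon}{1-\epsilon}=\frac1{108}. \tag{11}$$

Now let $f,g\in\mathcal V$ have $\|f\|_*=\|g\|_*=1$, and put $\mu=\max_\pm\|f\pm g\|_*^2$. The parallelogram identity for $q_n$ and (11) give $\mu\le4+\eta\mu$. The real bilinear form $q_n(f,g)=\frac14\big(q_n(f+g)-q_n(f-g)\big)$ is therefore at most $(1+\eta)\mu/4$ in modulus. By homogeneity,

$$|q_n(f,g)|\le c\,\|f\|_*\|g\|_*\quad(f,g\in\mathcal V),\qquad c=\frac{1+\eta}{1-\eta}=\frac{109}{107}. \tag{12}$$

Expanding $q_n$ of a sum gives

$$\Big\|\sum_jf_j\Big\|_*\le\sqrt c\,\sum_j\|f_j\|_*. \tag{13}$$

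By continuity, the same inequality holds for integrals.

*Step 2: a smoothed disturbance.* Put $\psi_s=\sin^2(\pi s/2M)$ for $0\le s\le2M$, and $\psi_s=0$ otherwise. Put $\chi_s=\psi_s-\psi_{s-1}$. Define

$$V_\omega=\sum_s\psi_se^{i\omega s}Z^s\bar v,\qquad W_\omega=V_\omega-e^{i\omega}ZV_\omega=\sum_s\chi_se^{i\omega s}Z^s\bar v .$$

The sequence $V_\omega$ is supported on $[1,3M)$. Let $\omega$ be uniform on $[0,2\pi]$. The cross terms average to zero, so (9) gives

$$\mathbb E\sum_{n=1}^{3M}q_n(V_\omega)=\sum_s\psi_s^2\sum_{n=1}^{3M-s}q_n(\bar v)<0. \tag{14}$$

*Step 3: $W_\omega$ is small on average.* On the support of $\chi$ we have $\psi_{s+M}+\psi_s+\psi_{s-M}=1$. Insert this into $W_\omega$, and write $\chi_s=\frac1{2\pi}\int_0^{2\pi}\hat\chi(\zeta)e^{i\zeta s}d\zeta$. We obtain

$$W_\omega=\sum_{j=-1}^1\frac1{2\pi}\int_0^{2\pi}\hat\chi(\zeta)\,e^{i(\omega+\zeta)jM}Z^{jM}V_{\omega+\zeta}\,d\zeta .$$

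All the sequences under the integral belong to $\mathcal V$. Put $\nu=\mathbb E\|V_\omega\|_*^2$ and $\alpha=\frac1{2\pi}\int_0^{2\pi}|\hat\chi|$. Then (13), delay invariance and the Cauchy–Schwarz inequality in $\omega$ give

$$\mathbb E\big[\|V_\omega\|_*\|W_\omega\|_*\big]\le3\sqrt c\,\alpha\,\nu. \tag{15}$$

We bound $\alpha$ by Carlson's argument. Let $\beta=\pi/M$, and regard $\psi$ as a $C^1$ function on $\mathbb R$. Jensen's inequality gives

$$\sum_s\chi_s^2\le\int(\psi')^2=\frac{\pi^2}{4M},\qquad\sum_s(\chi_s-\chi_{s-1})^2\le\int(\psi'')^2=\beta^2\frac{\pi^2}{4M}.$$

Moreover,

$$\frac1{2\pi}\int_0^{2\pi}\frac{d\zeta}{\beta^2+|1-e^{i\zeta}|^2}=\frac1{\beta\sqrt{\beta^2+4}}\le\frac1{2\beta}.$$

The Cauchy–Schwarz and Parseval relations now give $\alpha^2\le\pi^3/(4M^2)$. In particular,

$$3c^{3/2}\alpha\le9/M. \tag{16}$$

*Step 4: the peak of the slack is wide.* Since $q_{n-1}(V_\omega)=q_n(e^{i\omega}ZV_\omega)$, inequality (12) gives

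$$|q_n(V_\omega)-q_{n-1}(V_\omega)|=\big|q_n(W_\omega,\,V_\omega+e^{i\omega}ZV_\omega)\big|\le2c\,\|V_\omega\|_*\|W_\omega\|_*.$$

The maximum $\|V_\omega\|_*^2$ is attained at some $n_*\le3M$. Put $\ell=\lceil M/18\rceil$. Use the last bound at the $\ell$ times $n_*,\dots,n_*-\ell+1$, and use (11) at the other times in $[1,3M]$. Terms with $n\le0$ vanish, so

$$\sum_{n=1}^{3M}q_n(V_\omega)\ge(\ell-3M\eta)\|V_\omega\|_*^2-c\,\ell(\ell-1)\|V_\omega\|_*\|W_\omega\|_*.$$

By (15) and (16), the expectation of the right side is at least

$$\nu\Big[\ell\Big(1-\frac{9(\ell-1)}M\Big)-\frac M{36}\Big]\ge\nu\Big[\frac\ell2-\frac M{36}\Big]\ge0.$$

This contradicts (14). ∎

**Corollary 2.** *Let $M$ be the least integer with $q_1+\dots+q_M\not\succeq0$, or $M=\infty$ if there is none. Then $H_{\rm ran}$ and $H_{\rm et}$ both lie between $M/2$ and $2180M$. No absolute constant bounds $H_{\rm et}/H_{\rm per}$.*

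*Proof.* The first claim was obtained in the proof above. The second follows from Theorems 3(i) and 4. ∎

**Remark 2.** The proof passes from a mixture of delayed disturbances to a single disturbance. This resembles rounding a semidefinite relaxation, which for general families of quadratic forms costs a logarithmic factor [11]. Step 3 uses time invariance to avoid such a loss. We have not tried to optimize the constant.

**Remark 3.** Theorem 4 does not conflict with [8]. The scheduler of Lemma 3 remembers the slack accumulated before the last sample, which the policies in [8] cannot do.

## V. Numerical example

Take the scalar plant $A=a$, $B=1$, $Q=1-a^2$, $R=2$, with $1/3<a<1/2$, and let $\gamma^2=2$. Then $P=1$, $D=1$, $|\Delta K|=a$ and $A_o=f:=2a$.

Put $\beta=a^2-(1-f)^2>0$. Define $\theta\in(0,\pi/2)$ by $2f(1-\cos\theta)=\beta$. Let $j$ be an integer nearest to $\pi/(2\theta)$, and put $r=\sin((j-1)\theta)/\sin(j\theta)$. An optimal law is a dead time followed by a geometric tail:

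$$S_k=1\quad(k<j),\qquad S_{j+i}=\frac{1-fr}{\beta+1-f}\Big(\frac{1-f}{\beta+1-f}\Big)^i\quad(i\ge0).$$

The choice of $j$ ensures $S_j\le1$. The mean is

$$H_{\rm ran}=j+(1-fr)/\beta .$$

To verify admissibility, take $\bar e_k$ proportional to $\sin(\min(k,j)\theta)$, with $\bar e_j=\beta^{-1/2}$. It satisfies

$$S_{k-1}(\bar e_k-f\bar e_{k-1})=S_k\big(f\bar e_{k+1}+(a^2-f^2)\bar e_k\big)\qquad(k\ge1).$$

Substituting $e_k=\bar e_kg_k$ turns the sum in (6) into

$$f\sum_{k<N}S_k\bar e_k\bar e_{k+1}(g_{k+1}-g_k)^2+S_{N-1}\bar e_N(\bar e_N-f\bar e_{N-1})g_N^2\ge0.$$

To verify optimality, put $\bar v_k=\bar e_{k+1}-f\bar e_k$. The increments of $n+q_n(\bar v)$ are at least $1-\beta\bar e_n^2\ge0$, and they vanish for $n\ge j$. Hence $n+q_n(\bar v)\le j+(1-fr)/\beta$ for all $n$. By (6), this bounds the mean of every admissible law.

The best period is the largest $n$ such that $\sin k\theta\ge f\sin((k-1)\theta)$ for all $1\le k\le n$. The table evaluates both formulas.

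| $a$ | 0.4 | 0.35 | 0.34 | 0.335 |
|---|---|---|---|---|
| $\gamma_\infty^2$ | 2.333 | 2.077 | 2.030 | 2.008 |
| $H_{\rm per}$ | 5 | 12 | 20 | 42 |
| $H_{\rm ran}$ | 6.2 | 17.0 | 36.0 | 122.0 |

Already at $a=0.4$, a random schedule with average interval above six attains a level that even sampling with period six cannot. The saving grows as the open-loop gain approaches $\gamma$.

## VI. Conclusions

Even spacing need not be $h_\infty$ optimal once the disturbance cannot foresee the schedule and the gain is measured in mean square. The best random schedule has independent intervals and is described by linear matrix inequalities. Uniformly distributed intervals come within an absolute constant of every deterministic event-triggered scheme in worst-case rate.

The best constant remains unknown. Our upper bound also does not cover event-triggered schemes in which the scheduler and the controller share random bits hidden from the disturbance.

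## Appendix

### Proof of Lemma 1

The identity is the completion of squares in [1, Lemma 3], applied at the fixed point $P$. Since $P\succeq0$, the condition $\mathbb Eb_T\ge0$ implies (1).

Conversely, suppose that (1) holds. Extend any disturbance policy beyond time $T$ by

$$w_{T+j}=(\gamma^2I-P_{k-1-j})^{-1}P_{k-1-j}(Ax_{T+j}+Bu_{T+j}),\qquad0\le j<k.$$

Completing squares with the iterates $P_j$ shows that, for any controls,

$$\sum_{t=T}^{T+k-1}\big(|z_t|^2-\gamma^2|w_t|^2\big)\ge x_T^\top P_kx_T.$$

So (1) gives $\mathbb E[b_T+x_T^\top(P-P_k)x_T]\ge0$. Let $k\to\infty$. The event-triggered case is identical. ∎

### Proof of Theorem 3

Constants $c_i$ depend only on the plant.

**(i)** Choose $\omega_0$ and a complex unit vector $\xi$ at which $\gamma_\infty$ is attained.

*Periodic schedules.* Let $n\ge2$. Take $w_k=e^{i\omega_0k}\xi\sin(\pi k/n)$ for $0\le k\le n$, and $w_k=0$ afterwards. Its energy is $n/2$, and stability gives $|x_n|=O(1/n)$.

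The smooth function $|Q^{1/2}(e^{i\omega}I-A)^{-1}\xi|^2$ is maximal at $\omega_0$. It is therefore at least $\gamma_\infty^2-c_1|e^{i\omega}-e^{i\omega_0}|^2$. Parseval's identity and (4) give

$$\hat q_n(w)\le-(\gamma_\infty^2-\gamma^2)\,n/2+c_2/n.$$

Hence $H_{\rm per}=O(\delta^{-1/2})$.

*Upper bound for random schedules.* For $w_k=e^{i\omega_0k}\xi$, the state converges exponentially to its steady state. Thus $\hat q_n(w)\le c_3-(\gamma_\infty^2-\gamma^2)n$ for all $n$. By (6), $H_{\rm ran}=O(\delta^{-1})$.

*Lower bound for random schedules.* The control $u=0$ attains $\gamma_\infty$. At that level, Lemma 1 gives $q_n\succeq0$ for all $n$. So $Ke_k$ is square summable after any impulse $v_0$, and $e_1=Dv_0$ is arbitrary. Since

$$e_{k+1}=A_ce_k-(I+L)BKe_k\qquad(k\ge1),$$

we get $e_k\to0$. Thus $A_o$ is Schur stable at $\gamma_\infty$, and $G(\lambda)=\Delta K(\lambda I-A_o)^{-1}D$ has $h_\infty$ norm at most one.

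By smoothness in $\gamma$, for small $\delta$ the matrix $A_o$ remains stable and $\|G\|_\infty\le\varrho:=1+c_4\delta$. Since $G(\infty)=0$, Schwarz's lemma gives $\|G(\lambda)\|\le1$ on $|\lambda|=\varrho$. Parseval's identity on this circle, together with causality, proves (6) for $S_k=\varrho^{-2k}$. This geometric law has mean at least $1/(2c_4\delta)$.

**(ii)** Along $x_{k+1}=Ax_k+w_k$, define the maps $T_nw=(Q^{1/2}x_k)_{k<n}$ and $U_nw=x_n$. By (4), $q_n\not\succeq0$ if $\gamma<\|T_n\|$, and $q_n\succeq0$ if $\gamma^2\ge\|T_n\|^2+\|P\|\|U_n\|^2$. The matrix $P$ stays bounded as $\gamma\to\infty$. Let $\rho$ be the spectral radius of $A$.

*The case $\rho>1$.* Both norms are at most $\rho^{n+o(n)}$. Observability gives $\|T_n\|\ge c_5\rho^n$ for $n\ge2$. Hence $H_{\rm per}\sim\log\gamma/\log\rho$.

For $m=\lceil(1+\epsilon)\log\gamma/\log\rho\rceil$ we have $\gamma/\gamma_m\to0$. Apply (7), and then let $\epsilon\downarrow0$.

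*The case $\rho=1$.* Let $d$ be the largest size of a Jordan block on the unit circle. Then $\|U_n\|^2=O(n^{2d-1})$, and

$$Q^{1/2}A^k=\frac{k^{d-1}}{(d-1)!}\sum_j\lambda_j^kM_j+o(k^{d-1}).$$

The $\lambda_j$ are distinct and unimodular, and $M_j\ne0$ by observability.

Let $\mathcal I$ denote $d$-fold integration on $L^2[0,1]$, and identify sequences of length $n$ with step functions. Let $\Lambda_j$ be multiplication by $\lambda_j^{\lfloor nt\rfloor}$. Up to an error that tends to zero in Hilbert–Schmidt norm, $n^{-d}T_n$ is the sum of the operators

$$X_j=\Lambda_j(\mathcal I\otimes\bar\lambda_jM_j)\Lambda_j^*.$$

For $i\ne j$, the operator $\Lambda_i^*\Lambda_j$ tends weakly to zero. Since $\mathcal I$ is compact, $X_i^*X_j$ and $X_iX_j^*$ tend to zero in norm. The norm of the sum therefore tends to

$$\alpha=\|\mathcal I\|\max_j\|M_j\|.$$

It follows that $H_{\rm per}\sim h:=(\gamma/\alpha)^{1/d}$.

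The kernel of $\mathcal I$ is nonnegative, so $\mathcal I$ has a top right singular function $\phi\ge0$. The equation $\mathcal I^*\mathcal I\phi=\|\mathcal I\|^2\phi$ shows that $\phi$ is continuous and nonincreasing, with $\phi(1)=0$. Extend $\phi$ by zero, and let $\Phi$ be its $d$-fold integral on $[0,\infty)$, which is nondecreasing. Then

$$g(t)=\int_0^t\big(\phi^2-\Phi^2/\|\mathcal I\|^2\big)$$

is concave, with $g(1)=0$ and $g'(1)=-\kappa<0$. Hence $g(t)\le\kappa(1-t)$.

Choose $j$ and a unit vector $\xi$ maximizing $|M_j\xi|$, and take $w_k=\lambda_j^k\xi\,\phi(k/h)$. Fix $\theta>1$. Uniformly for $k\le\theta h$,

$$Q^{1/2}x_k=h^d\big(\lambda_j^{k-1}M_j\xi\,\Phi(k/h)+o(1)\big).$$

Here the contributions of the other $\lambda_i$ are negligible by summation by parts. Thus, uniformly for $n\le\theta h$,

$$\hat q_n(w)\le\gamma^2h\big(\kappa(1-n/h)+o(1)\big).$$

Put $N=\lfloor\theta h\rfloor$. By (6), every admissible law satisfies $\mathbb E\min(\tau,N)\le(1+o(1))h$, and hence $S_N\le(1+o(1))/\theta$. Applying both bounds to the laws conditioned on $\tau>iN$, and summing over $i\ge0$, gives

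$$\limsup_{\gamma\to\infty}H_{\rm ran}/h\le(1-1/\theta)^{-1}.$$

Let $\theta\to\infty$. Since $H_{\rm ran}\ge H_{\rm per}$, the proof is complete. ∎

### Proof of Lemma 2

Fix an event-triggered scheme that attains $\gamma$. We construct a disturbance in episodes.

At the start $s$ of an episode, consider the two continuations driven by $\pm v$. Let $k$ be the first index in $\{1,\dots,n\}$ at which at least one of them has $\sigma_{s+k}=1$. Set $k=n$ if there is none. The controls agree before time $s+k$. By (3), the average of $b_{s+k}-b_s$ over the two signs is at most $q_k(v)$.

It follows that the average of

$$b_{s+k}-b_s-2(1+\epsilon)\sigma_{s+k}$$

is at most $-\epsilon$. Indeed, if either continuation samples, the average is at most $1-(1+\epsilon)$. Otherwise it is at most $q_n(v)$. Choose a sign for which this quantity is at most $-\epsilon$, and start the next episode at $s+k$.

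After $j$ episodes, the time is some $t_j\le jn$. Lemma 1 gives

$$0\le b_{t_j}\le2(1+\epsilon)N_{t_j+1}-\epsilon j.$$

Hence $\limsup_TN_T/T\ge\epsilon/(2n(1+\epsilon))$.

It remains to check that this disturbance has bounded power. The signal $v$ is bounded, so $b_T\ge0$ shows that $\tilde u$ has bounded power. By (2) and the stability of $A_c$, so does $x$. The same then holds for $u$ and $w$. ∎

### An auxiliary lemma

The scheduler below keeps an internal record of past slack, as dynamic triggering rules do [12].

**Lemma 3.** *For every $\gamma>\gamma_1$, we have $H_{\rm ran}\le H_{\rm et}$.*

*Proof.* Let $\tau\le N$ be admissible. Fix $0<\lambda<1$ and put $\varphi=\mathbb E\lambda^\tau$. Use the predictor controller.

After time zero, remain silent until the first time $s_1$ with $x_{s_1}\ne0$, and sample then. At that time $b_{s_1}=|v_{s_1-1}|^2>0$. After a sample at any time $s\ge s_1$, sample at the first $s+n$, $n\ge1$, for which

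$$b_{s+n}\ge b_s\lambda^n/\varphi.$$

The scheduler can compute $b_t$ from $x_0,\dots,x_t$.

Up to the next sample, $b_{s+n}=b_s+q_n(v)$, with $v$ indexed from time $s$. For every $v$, admissibility gives

$$\mathbb E\big[b_s+q_\tau(v)\big]\ge b_s=\mathbb E\big[b_s\lambda^\tau/\varphi\big].$$

So the threshold is reached within $N$ steps, whatever the disturbance does.

The slack also stays positive in between. If it became nonpositive, continuing with $v=0$ would keep it below all the positive thresholds, contrary to what we just proved. By induction and Lemma 1, the scheme attains $\gamma$.

The successive sampling times satisfy

$$b_{s_1}\lambda^{s_{\ell+1}-s_1}\varphi^{-\ell}\le b_{s_{\ell+1}}\le\gamma^2\sum_{t<s_{\ell+1}}|w_t|^2.$$

For a disturbance of bounded power, taking logarithms bounds the rate by $\log\lambda/\log\varphi$. This tends to $1/\mathbb E\tau$ as $\lambda\uparrow1$. Theorem 1 completes the proof. ∎
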